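# Reparameterization Gradient for Polynomial Boundaries at Nearly Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic variational inference with Gaussian families, for models whose branch conditions depend on $L$ polynomials of bounded degree. For the gradient with respect to the mean, the product of cost and variance grows with the latent dimension under the score estimator. Under boundary sampling it can be of order $L^2$, even when every boundary is flat. We construct an exactly unbiased estimator for which this product is $L$ times a polylogarithmic factor. The bound holds in every dimension, with no assumption on curvature or transversality, and it is optimal up to logarithms. If a negligible bias is allowed, the same cost suffices for arbitrary measurable tests on the polynomials, whose boundaries may have infinite area. A polynomial cost suffices when the polynomials depend on the execution path. The main tool is a smoothing theorem: the projection onto the boundary normals found along a random subspace is, on average, almost a polynomial of low degree.

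## 1 Introduction

The reparameterization trick [1] lets one estimate the gradient of a variational objective with about as many model evaluations as the objective itself, however many latent variables there are. An if statement destroys this property, because the pathwise derivative misses the jump at the branch. Lee, Yu and Yang [2] identified the missing term as a surface integral and showed how to sample it when the boundaries are $L$ hyperplanes.

Their work leaves two questions. The first is how to handle curved boundaries. These appear as soon as a program compares two distances or multiplies two latent variables before a test. The second is how much an accurate gradient must cost. One evaluation of their estimator visits $L$ boundaries, and its variance can also be of order $L$. A fixed accuracy can therefore take $L^2$ runs of the program. The score estimator [3] accepts any boundary, but the number of runs it needs grows with the dimension $n$.

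We answer both questions for models that branch on $L$ polynomials of degree at most $d$. For fixed $d$, root-mean-square error $\alpha$ costs $\min(L,n)/\alpha^2$ runs, up to logarithmic factors. Curved boundaries are thus essentially no harder than flat ones. When the tests are polynomial inequalities, this cost is attained without bias (Theorem 1). With a negligible bias, it is attained for arbitrary measurable tests (Theorem 5). We also give a dimension-free polynomial bound for programs whose tests change from one execution path to another, and which may have exponentially many boundaries (Theorem 6).

The idea is to use the score estimator only in a subspace of dimension about $L$ that contains the boundary normals. For curved boundaries this subspace moves with the point, sometimes violently. We show that enlarging it at random makes it vary smoothly on average, uniformly over the coefficients of the polynomials.

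## 2 Variational Inference and the Boundary Contribution

Let $p(x^0,z)$ be a joint density, with observation $x^0$ and latent variable $z\in\mathbb R^n$. The variational distribution $q_\theta$, for $\theta=(\mu,A)$ with $A$ invertible, is the law of $\mu+A\epsilon$. Here $\epsilon$ is standard Gaussian, with density $\varphi$. Fix $\theta$ and put

$$h(\epsilon)=\log\frac{p(x^0,\mu+A\epsilon)}{q_\theta(\mu+A\epsilon)},\qquad G=\mathbb E[h(\epsilon)\,\epsilon],\qquad H=\mathbb E[h(\epsilon)(\epsilon\epsilon^\top-I)].$$

The objective is $\mathsf{ELBO}_\theta=\mathbb E h$. The score identity gives $\nabla_\mu\mathsf{ELBO}_\theta=A^{-\top}G$ and $\nabla_A\mathsf{ELBO}_\theta=A^{-\top}H$. We concentrate on $G$, and reduce $H$ to it in Corollary 4.

Suppose that $h$ equals a differentiable function $h_k$ on each region $R_k$ of a partition. Write $\nabla h=\sum_k\mathbf 1_{R_k}\nabla h_k$ for the pathwise derivative. As in [2], we split the gradient into two parts:

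$$G=\mathbb E[\nabla h]+\mathsf{BouContr},\qquad \mathsf{BouContr}=\mathbb E[h(\epsilon)\epsilon-\nabla h(\epsilon)].$$

The first part is estimated by ordinary Monte Carlo. Our task is to estimate the second.

Throughout, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_p$ is the $L^p$ norm of a random quantity, and $C$ denotes absolute constants. For a function $F$ of a standard Gaussian vector, $F_m$ is its Hermite component of degree $m$. For $\rho\in[-1,1]$ and standard Gaussian $Z$, the noise operator is

$$T_\rho F(y)=\mathbb E F\big(\rho y+\sqrt{1-\rho^2}\,Z\big)=\sum_m\rho^mF_m(y).$$

## 3 Reparameterization for Polynomial Boundaries

We assume that

$$h(\epsilon)=\sum_{k=1}^K\mathbf 1[\Phi(\epsilon)\in E_k]\,h_k(\epsilon).\tag{1}$$

The *features* $\Phi=(\Phi_1,\dots,\Phi_L)$ are polynomials of degree at most $d$. The sets $E_k$ form a Borel partition of $\mathbb R^L$. Each $h_k$ is $C^1$ on $\mathbb R^n$, and both $h_k$ and $\nabla h_k$ grow at most exponentially in $|\epsilon|$. Polynomials in $z$ are polynomials in $\epsilon$ of the same degree, so this assumption does not depend on $\theta$. We measure errors in units of

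$$B=\|h-\mathbb Eh\|_4+\|\nabla h\|_4 .$$

A *query* at a point returns the index of its region, together with the value and gradient there of one chosen piece $h_k$, feature $\Phi_l$, or guard (defined next). This takes a constant number of program runs with reverse-mode differentiation, forcing branch outcomes where necessary. We use exact real arithmetic, including univariate root finding.

We say that the model has *polynomial guards* if the region is determined by the signs of finitely many functions $g_i$, each a polynomial in $\Phi(\epsilon)$. As a polynomial in $\epsilon$, each $g_i$ is assumed to be nonconstant and to have no repeated factor. Let $S$ be the sum of their degrees in $\epsilon$. In the basic case the guards are the features themselves, and $S\le Ld$. The hyperplane models of [2] are the basic case with $d=1$.

Let $\Sigma=\bigcup_i\{g_i=0\}$. Outside a set of dimension at most $n-2$, it is a smooth hypersurface. Its unit normal $\nu$ is parallel to the nonzero gradient of any guard that vanishes at the point. Let $h_+$ be the piece on the side to which $\nu$ points, and $h_-$ the piece on the other side. With $d\Sigma$ denoting surface measure, define

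$$b=(h_+-h_-)\,\nu,\qquad \Gamma=\Big(\int_\Sigma|b|^3\varphi\,d\Sigma\Big)^{1/3}.$$

**Theorem 1.** *Suppose the model has polynomial guards, and let $0<\delta\le1/2$. There is an estimator $\widehat G$ with*

$$\mathbb E\widehat G=G,\qquad \mathbb E|\widehat G-G|^2\le B^2+\delta^2\Gamma^2,$$

*whose expected number of queries is $O_d\big(L\log^{2d+7}(LS/\delta)\big)$.*

The cost does not depend on $n$, on the number of regions, or on any coefficient. The number and degrees of the guards enter only through a logarithm. If all jumps are at most $\Delta$, formula (7) in the supplement gives $\Gamma\le\Delta S^{1/3}$, so the term $\delta^2\Gamma^2$ can be made negligible. The estimator does not need to know $B$ or $\Gamma$.

A natural first attempt is to integrate by parts in the normal directions only. For a matrix field $Q$, define the Gaussian divergence by

$$(\partial^*Q)_i=\sum_j(\epsilon_jQ_{ij}-\partial_jQ_{ij}).$$

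If $\Pi(\epsilon)$ projects onto the span of the vectors $\nabla\Phi_l(\epsilon)$, this attempt leads to the estimator $h\,\partial^*\Pi-\Pi\nabla h$. It works for affine features, but fails for a single quadratic.

**Proposition 2.** *There is a bounded model with $n=d=2$ and $L=1$ for which this estimator has infinite second moment.*

*Proof.* Take $\Phi=\epsilon_1\epsilon_2$ and $h=\operatorname{sgn}\Phi$. Then $\Pi=(\epsilon_2,\epsilon_1)^\top(\epsilon_2,\epsilon_1)/|\epsilon|^2$. At polar angle $t$, differentiation gives $\partial^*\Pi=\Pi\epsilon-(\cos3t,-\sin3t)^\top/|\epsilon|$. In the plane, $\mathbb E|\epsilon|^{-2}=\infty$. ∎

We repair this by using a larger subspace. A *frame* of width $w$ is a matrix $y\in\mathbb R^{n\times w}$, with columns $y_1,\dots,y_w$. Define

$$U(y)=\operatorname{span}\{\nabla\Phi_l(ys):s\in\mathbb R^w,\ l\le L\},$$

and let $P(y)$ be the orthogonal projection onto $U(y)$. Each map $s\mapsto\nabla\Phi_l(ys)$ is a polynomial of degree at most $d-1$. By interpolation, it suffices to use the points $s\in\mathbb N^w$ with $\sum_i s_i\le d-1$. Hence

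$$N_w=L\binom{w+d-1}{d-1}\le L(w+1)^{d-1}$$

bounds both $\dim U(y)$ and the number of queries needed to find it. Deleting columns can only shrink $U(y)$. Also, $P(yO)=P(y)$ for every orthogonal matrix $O$. This invariance forces the average of $P$ to be smooth.

**Theorem 3.** *Let $r\ge6$, $v\ge1$ and $D\ge2rv$ be integers. Let $Y$ be a standard Gaussian frame of width $w=v+2r$, and put $\bar P(y)=\mathbb E[P(Y)\mid Y_{1:v}=y]$. Then*

$$\sum_{m>D}m\,\|\bar P_m\|_2\le\eta:=D^2\sqrt{vN_w}\,\Big(\frac{2rv}{D}\Big)^{r/2}.$$

With $D=4rv$, the error is exponentially small in the number of added columns, while the rank grows only polynomially in that number.

Our estimator has two ingredients. The first is a projected score estimator. Let $y$ be a frame of width $w$, and let $N\ge N_w$. For $|\rho|<1$ and $\sigma=\sqrt{1-\rho^2}$, define

$$\mathsf{Blk}(y,\rho)=\frac{P(y)}N\sum_{i=1}^N\Big(\frac{h(X_i)-h(X_i')}{\sigma}Z_i-\nabla h(X_i)\Big),\qquad X_i=\rho y_1+\sigma Z_i,\tag{2}$$

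where all $Z_i$ and $X_i'$ are fresh standard Gaussians. This takes $O(N)$ queries.

The second ingredient samples the boundary along a circle. For a frame $y$ of width four, put $x_t=y_1\cos t+y_2\sin t$ and

$$\mathsf{Circ}(y)=\frac1\pi\sum_{t\in[0,2\pi):\,x_t\in\Sigma}\frac{b(x_t)}{\big|\nu(x_t)^\top(\dot x_t,y_3,y_4)\big|}.\tag{3}$$

Along the circle, each guard is a trigonometric polynomial and can be recovered by interpolation. For Gaussian $y$ there are almost surely at most $2S$ crossings, so (3) takes $O(S)$ queries.

We combine these along a chain of frames that lose columns and move less at each step. Fix integers $J$ and $r$. Put $w_j=4+2r(J+1-j)$, $N=N_{w_0}$ and $\rho_j=\exp(-2^{-j})$.

1. Draw a standard Gaussian frame $Y^0$ of width $w_0$. For $0\le j\le J$, set $Y^{j+1}=\rho_jY^j_{1:w_{j+1}}+\sqrt{1-\rho_j^2}\,Z^j$, with fresh Gaussian $Z^j$.
2. For $0\le j\le J$, compute $u_j=\mathsf{Blk}(Y^j,\bar\rho_j)$, where $\bar\rho_j=\rho_j\rho_{j+1}\cdots\rho_J$.
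3. With probability $1/S$, set $u_{J+1}=S\cdot\mathsf{Circ}(Y^{J+1})$. Otherwise set $u_{J+1}=0$.
4. With $Q_0=I$ and $Q_{j+1}=Q_j(I-P(Y^j))$, return

$$\widehat{\mathsf{BouContr}}=\sum_{j=0}^{J+1}Q_ju_j.\tag{4}$$

Each level estimates the part of the gradient that the earlier levels have left. A block with noise level $\sigma$ has second moment of order $\sigma^{-2}$. Theorem 3 implies that only about a fraction $\sigma^2$ of it survives the preceding projection. After logarithmically many levels, so little remains that a crude boundary sample can finish the job.

The estimator of Theorem 1 averages independent copies of $\nabla h(\epsilon)+\widehat{\mathsf{BouContr}}$. All remaining proofs are in the supplementary material.

**Corollary 4.** *With the same number of queries, $H$ has an unbiased estimator $\widehat H$ such that*

$$\mathbb E|\operatorname{diag}\widehat H|^2\le C\log(2n)\,(B^2+\delta^2\Gamma^2),\qquad \mathbb E|\widehat H|^2\le Cn\,(B^2+\delta^2\Gamma^2).$$

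In particular, the whole mean-field gradient costs only one further factor of $\log n$.

We next drop the assumption of polynomial guards. The program may now pass its features through a neural network, a rounding operation, or any other measurable test. A surface integral need not exist in this generality. We replace the chain by a single frame and extrapolate in $\rho$.

**Theorem 5.** *For every model of the form (1) and $0<\delta\le1/2$, there is an estimator that makes $O_d(L\log^{d+1}(L/\delta))$ queries and satisfies*

$$|\mathbb E\widehat G-G|\le\delta B,\qquad\mathbb E|\widehat G-G|^2\le B^2.\tag{5}$$

The proof also covers growing degrees. For fixed $\delta$ and $d=L^{o(1)}$, it gives $L^{1+o(1)}$ queries.

Finally, each region may have its own features.

**Theorem 6.** *Suppose $\mathbb R^n$ is partitioned into $K$ regions $R_k=\{\Phi^{(k)}\in E_k\}$, where each $E_k$ is Borel and each $\Phi^{(k)}$ consists of $L$ polynomials of degree at most $d$. Let $h=h_k$ on $R_k$, with pieces as in (1). Then (5) can be achieved with $O_d(L^2\log^{2d+1}(KL/\delta))$ queries.*

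Consider a program that makes at most $L$ comparisons in each run, where every compared quantity has degree at most $d$ once the earlier outcomes are fixed. It has $K\le2^L$ paths. Its gradient therefore costs $O_d((L+\log(1/\delta))^{2d+3})$ queries, although its boundary area can be exponential in $L$.

## 4 Theoretical Evaluation

We compare estimators by the product of their query count and their variance.

**Benchmarks.** Let $h=\prod_{l=1}^L\operatorname{sgn}\Phi_l$ with $L\ge2$. In the *flat* benchmark, $\Phi_l=\epsilon_l$. In the *curved* benchmark, the coordinates are split into $2L$ equal blocks, and $\Phi_l$ is the inner product of blocks $2l-1$ and $2l$. In both cases $G=0$ and $B=1$. In the curved benchmark every coordinate occurs in a guard, and the normals span $\mathbb R^n$.

**Results.** The score estimator has variance $n$ on both benchmarks. On the flat one, the $l$-th boundary estimate of [2] is $\pm\sqrt{2/\pi}\,e_l$. The total variance is then $2L/\pi$, at a cost of $\Theta(L)$ queries.

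A better sampling density on the boundary does not help. By Cauchy–Schwarz, an importance sample from $\Sigma$ has second moment at least $(\int_\Sigma|b|\varphi\,d\Sigma)^2$. Each guard bisects Gaussian measure, so the Gaussian isoperimetric inequality makes this at least $2L^2/\pi$.

| Estimator | Flat | Curved |
|---|---|---|
| Score | $n$ | $n$ |
| Boundary estimator of [2] | $\Theta(L^2)$ | not applicable |
| Independent importance samples from $\Sigma$ | $\Omega(L^2)$ | $\Omega(L^2)$ |
| Theorem 1, with $\delta=1/L$ | $O(L\operatorname{polylog}L)$ | $O(L\operatorname{polylog}L)$ |

A standard testing argument shows that the remaining factor $L$ is necessary in the worst case.

**Proposition 7.** *Let $L\le n$ and $L2^{-L}\le\alpha^2\le1/576$. Suppose a randomized adaptive algorithm achieves $\mathbb E|\widehat G-G|^2\le\alpha^2$ for every $\{\pm1\}$-valued function of the signs of $\epsilon_1,\dots,\epsilon_L$. Then its worst-case expected number of queries is at least $L/(1536\alpha^2)$.*

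For the matching upper bound, average $O(\alpha^{-2})$ copies of Theorem 5 with $\delta=\alpha/4$. If $n<L$, use the coordinates as features. This gives the following.

**Corollary 8.** *Fix $d$, let $M=\min(L,n)$, and let $M2^{-M}\le\alpha^2\le1/576$. Over models (1) with $B\le2$, the optimal number of queries for root-mean-square error $\alpha$ is $M/\alpha^2$, up to a factor polylogarithmic in $M/\alpha$.*

These are worst-case statements. When the jumps are much smaller than $B$, direct boundary sampling can be better. We have not optimized the logarithmic factors or run experiments.

## 5 Related Work

The closest work is that of Lee, Yu and Yang [2], whose decomposition we use. Boundary corrections have since been automated for integral programs by Bangaru et al. [4], and for nonlinear financial payoffs by Lakshtanov [5]. The latter treats guards one at a time and assumes a fixed transversal direction for each. Scheffler et al. [6] correct the gradients of simulators, either by integrating over known surfaces or by adding a zeroth-order residual. They point out the degradation in high dimension, and leave open how to estimate boundary contributions without enumerating the surfaces. Theorems 5 and 6 address both issues for tests of bounded degree. Khajwal, Ong and Wagner [7, 8] instead smooth the branches, which trades bias against variance. We know of no earlier dimension-free bound that is nearly linear in $L$ for nonlinear features.

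Using the score only in selected directions is an established idea. Lee, Rival and Yang [9] select coordinates by static analysis, and guided evolution strategies [10] use a subspace of surrogate gradients. De, Mossel and Neeman [11] use spans of gradients at random points to test for low-dimensional structure. The weight in Proposition 2 is of the kind used for Malliavin Greeks [12] and generalized likelihood ratios [13], where nondegeneracy or integrability is assumed. Barnes, Han and Özgür [14] show that $L$ bits retain Fisher information of trace $O(L)$ about a Gaussian mean. This suggests the linear rate, but it gives no efficient estimator and does not cover real-valued features.

Several of our tools are borrowed. Theorem 3 rests on the classical smoothing property of spherical Radon transforms; see Klartag and Regev [15] for a spectral use in high dimension. Counting crossings on a random Gaussian circle is Kane's method for bounding the surface area of polynomial threshold functions [16], and (3) is a weighted Kac–Rice formula. The telescoping sum and its randomized last term follow multilevel Monte Carlo and debiasing [17, 18]. Chebyshev extrapolation is classical. The lower bound uses Assouad's method, as in zeroth-order optimization [19]. The new step is to apply the smoothing to spans of normals. This yields the stability estimate of Lemma 10, and with it the nearly linear cost.

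## 6 Conclusion

For a model that branches on $L$ polynomials of bounded degree, a Gaussian variational gradient costs about $L$ program runs per unit of inverse variance. This holds whatever the dimension or the shape of the boundaries, and it cannot be improved beyond logarithmic factors.

Three questions remain. Can the small bias in Theorem 5 be removed? Can the path-dependent bound be made nearly linear? Is there an analogue for non-polynomial features or non-Gaussian families?

# Supplementary Material

## A Proof of Theorem 3

First let $\Psi$ be any square-integrable matrix-valued function of a Gaussian frame $Y$ of width $2r+1$. Assume $\Psi(YO)=\Psi(Y)$ for all orthogonal $O$. For $a>0$, let $\psi$ be the part of $x\mapsto\mathbb E[\Psi(Y)\mid Y_1=x]$ of Hermite degree at least $a$. We claim that

$$\|\psi\|_2^2\le(2r/a)^r\,\|\Psi\|_2^2.\tag{6}$$

By invariance, $\mathbb E\langle\Psi(Y),\psi(Ys)\rangle=\|\psi\|_2^2$ for every unit vector $s$. Let $s$ and $s'$ be independent and uniform on the sphere $S^{2r}$. Given them, $Ys$ and $Ys'$ are standard Gaussians with correlation $s\cdot s'$. Averaging over $s$ and applying Cauchy–Schwarz gives

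$$\|\psi\|_2^4\le\|\Psi\|_2^2\;\mathbb E_Y\big|\mathbb E_s\psi(Ys)\big|^2=\|\Psi\|_2^2\sum_{m\ge a}\mathbb E[(s\cdot s')^m]\,\|\psi_m\|_2^2 .$$

The spherical moment is zero for odd $m$. For even $m$ it equals

$$\prod_{i=1}^r\frac{2i-1}{m+2i-1}\le\Big(\frac{2r}m\Big)^r.$$

This proves (6).

Now choose one of the $v$ retained columns and fix the other $v-1$. The function $P$ is invariant under orthogonal mixing of the chosen column with the last $2r$ columns, and $|P|^2\le N_w$. Apply (6) and integrate over the fixed columns. The part of $\bar P$ of degree at least $a$ in the chosen column then has squared norm at most $N_w(2r/a)^r$.

A Hermite monomial of total degree $m$ has degree at least $m/v$ in some column. Hence $\|\bar P_m\|_2^2\le vN_w(2rv/m)^r$. Since $r\ge6$,

$$\sum_{m>D}m\|\bar P_m\|_2\le\sqrt{vN_w}\Big(\frac{2rv}D\Big)^{r/2}\sum_{m>D}m\Big(\frac Dm\Big)^3\le\eta.\qquad∎$$

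## B Proof of Theorem 1

We need three lemmas. The first holds for every model of the form (1).

**Lemma 9.** *For a standard Gaussian frame $Y$,*

$$\|\mathsf{Blk}(Y,\rho)\|_2\le CB/\sigma,\qquad\|\mathsf{Blk}(Y,\rho)\|_3\le C\sqrt N B/\sigma.$$

*Proof.* Let $\zeta=P(Y)(WZ/\sigma-\nabla h(X))$ be one projected summand of (2), where $W=h(X)-h(X')$. Since $X$ is standard Gaussian, $\|W\|_4\le2B$. Since $Z$ is independent of $Y$, we have $\|P(Y)Z\|_{12}\le C\sqrt N$. Hölder's inequality gives $\|\zeta\|_3\le C\sqrt NB/\sigma$, which implies the second bound.

Bessel's inequality gives $|\mathbb E[WZ\mid Y]|^2\le\mathbb E[W^2\mid Y]$. Hence $\|\mathbb E[\zeta\mid Y]\|_2\le3B/\sigma$. The summands are independent given $Y$, so

$$\|\mathsf{Blk}(Y,\rho)\|_2^2\le\|\mathbb E[\zeta\mid Y]\|_2^2+\|\zeta\|_2^2/N\le CB^2/\sigma^2.\qquad∎$$

**Lemma 10.** *In the setting of Theorem 3, let $Y'=\rho Y_{1:v}+\sqrt{1-\rho^2}\,Z$, with $0\le\rho<1$ and fresh Gaussian $Z$. Let $u\in U(Y')$ be a random vector that is conditionally independent of $Y$ given $Y'$. Then*

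$$\mathbb E|(I-P(Y))u|^2\le2D^2(1-\rho)\|u\|_2^2+2\eta^{2/3}\|u\|_3^2.$$

*Proof.* Put $e(y)=\sum_{m>D}|\bar P_m(y)|$. By Theorem 3, $\|e\|_2\le\eta$.

For almost every $y$, the series $F_y(\tau)=\sum_m\tau^m\bar P_m(y)$ converges uniformly on $[-1,1]$. It equals $T_\tau\bar P(y)$ at $\tau=\rho$ and at every rational $\tau$. These values are averages of projections, so by continuity $0\preceq F_y(\tau)\preceq I$ on the whole interval. Moreover, $F_y(1)=\bar P(y)$ fixes every vector of $U(y)$, because adding columns only enlarges $U$.

Fix such a $y$ and a unit vector $\omega\in U(y)$. On $[-1,1]$, the function $\omega^\top F_y(\tau)\omega$ is within $e(y)$ of a polynomial $f$ of degree at most $D$. In particular, $|f|\le1+e(y)$ there. Markov's inequality for polynomials states that $\max|f'|\le D^2\max|f|$ on this interval. Comparing $\tau=1$ with $\tau=\rho$ gives

$$\omega^\top(I-F_y(\rho))\,\omega\le D^2(1+e(y))(1-\rho)+2e(y).$$

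The left side is also at most one. It is therefore at most $2D^2(1-\rho)+2\min(e(y),1)$, simultaneously for all such $\omega$.

The pair $(Y_{1:v},Y')$ is exchangeable and independent of the last $2r$ columns of $Y$. Hence $\mathbb E[P(Y)\mid Y',u]=T_\rho\bar P(Y')$. Since $|(I-P)u|^2=u^\top(I-P)u$, we obtain

$$\mathbb E|(I-P(Y))u|^2\le2D^2(1-\rho)\|u\|_2^2+2\,\mathbb E\big[\min(e(Y'),1)\,|u|^2\big].$$

Hölder's inequality and the bound $\|\min(e,1)\|_3\le\eta^{2/3}$ finish the proof. ∎

**Lemma 11.** *Let $Y$ and $V$ be standard Gaussian frames of widths four and three. Then $\mathsf{Circ}(Y)\in U(Y)$ almost surely, and $\|\mathsf{Circ}(Y)\|_3^3\le S^2\Gamma^3$. If $a$ is a bounded Borel matrix function with $a(yO)=a(y)$ for all $O\in O(4)$, then*

$$\mathbb E[a(Y)\,\mathsf{Circ}(Y)]=\int_\Sigma\mathbb E[a(x,V)]\,b(x)\varphi(x)\,d\Sigma .$$

*Proof.* Consider the map

$$(x,v,t)\mapsto(x\cos t-v\sin t,\ x\sin t+v\cos t)$$

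on $\Sigma\times\mathbb R^n\times[0,2\pi)$. The preimages of $(y_1,y_2)$ are exactly the crossings $(x_t,\dot x_t,t)$. The exceptional part of $\Sigma$ has an image of dimension at most $2n-1$, so the circle avoids it almost surely. Thus every normal in (3) is parallel to some $\nabla g_i(x_t)$, which lies in $U(Y)$ by the chain rule.

On the regular part, the map has Jacobian $|\nu(x)\cdot v|$, and $\varphi(y_1)\varphi(y_2)=\varphi(x)\varphi(v)$. For nonnegative Borel $\psi$, the area formula therefore gives

$$\mathbb E\sum_{t:\,x_t\in\Sigma}\psi(x_t,\dot x_t,Y_3,Y_4)=2\pi\int_\Sigma\mathbb E\big[\psi(x,V)\,|\nu\cdot V_1|\big]\varphi(x)\,d\Sigma.\tag{7}$$

The vector $\nu^\top V$ is standard Gaussian in $\mathbb R^3$, so $\mathbb E|\nu^\top V|^{-2}=1$. The first coordinate of a uniform point on $S^2$ has mean absolute value $1/2$. There are at most $2S$ crossings, so Hölder's inequality and (7) give

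$$\|\mathsf{Circ}(Y)\|_3^3\le\pi^{-3}(2S)^2\cdot2\pi\cdot\tfrac12\,\Gamma^3\le S^2\Gamma^3.$$

The same estimate for the sum of absolute values lets us apply (7) to the signed summands of $a(Y)\mathsf{Circ}(Y)$. Invariance gives $a(Y)=a(x_t,\dot x_t,Y_3,Y_4)$. Replacing $V$ by $VO$ and averaging over $O\in O(3)$ gives

$$\mathbb E\Big[a(x,V)\frac{|\nu\cdot V_1|}{|\nu^\top V|}\Big]=\tfrac12\,\mathbb E[a(x,V)].$$

Substituting this into (7) proves the identity. ∎

**Unbiasedness.** Write $P_j=P(Y^j)$ and $\bar\sigma_j^2=1-\bar\rho_j^2$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $Y^0,\dots,Y^j$. Given $\mathcal F_j$, the first column of $Y^{J+1}$ has the law $\mathcal N(\bar\rho_jY^j_1,\bar\sigma_j^2I)$. Call its density $\varphi_j$. By Gaussian convolution, for every $x$,

$$\mathbb E[\varphi_J(x)\mid\mathcal F_j]=\varphi_j(x),\qquad\mathbb E\varphi_J(x)=\varphi(x).$$

Apply the divergence theorem to $h\varphi_j$ on each region, as in [2]. This is valid because the regions are semialgebraic, the area of $\Sigma$ in a ball grows polynomially with the radius, and the pieces grow at most exponentially. The baseline term in (2) has mean zero, so

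$$\mathbb E[u_j\mid\mathcal F_j]=-P_j\int(h\nabla\varphi_j+\varphi_j\nabla h)\,dx=P_j\int_\Sigma b\,\varphi_j\,d\Sigma.$$

The matrix $Q_jP_j$ is $\mathcal F_j$-measurable and has operator norm at most one. Fubini's theorem gives

$$\mathbb E[Q_ju_j]=\int_\Sigma\mathbb E[Q_jP_j\,\varphi_J(x)]\,b(x)\,d\Sigma\qquad(0\le j\le J).\tag{8}$$

For the last level, let $\kappa$ be the Gaussian transition density from $Y^J_{1:4}$ to $Y^{J+1}$. Define

$$a(y)=\frac{\mathbb E[Q_{J+1}\,\kappa(Y^J_{1:4},y)]}{\varphi(y_1)\cdots\varphi(y_4)}.$$

This is a bounded version of $\mathbb E[Q_{J+1}\mid Y^{J+1}=y]$, defined at every $y$. Mixing the first four columns of all frames by the same $O\in O(4)$ preserves their joint law, the kernel $\kappa$, and every $P_j$. Thus $a(yO)=a(y)$.

Integrating out the last three columns gives $\varphi(x)\mathbb E[a(x,V)]=\mathbb E[Q_{J+1}\varphi_J(x)]$. By Lemma 11,

$$\mathbb E[Q_{J+1}u_{J+1}]=\int_\Sigma\mathbb E[Q_{J+1}\varphi_J(x)]\,b(x)\,d\Sigma.\tag{9}$$

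Since $Q_jP_j=Q_j-Q_{j+1}$, the matrices in (8) and (9) sum to $I$. The mean of (4) is therefore $\int_\Sigma b\,\varphi\,d\Sigma$. By the divergence theorem again, this is $\mathsf{BouContr}$.

**Variance and cost.** Put $\ell=\log(LS/\delta)$ and

$$J=\lceil\log_2(S^4/\delta^2)\rceil,\qquad D=4rw_0,\qquad\eta_0=D^2\sqrt{w_0N}\,2^{-r/2}.$$

We have $J=O(\ell)$, $w_0=O(rJ)$ and $N\le L(w_0+1)^{d-1}$. We can therefore choose $r\ge6$ with $r=O_d(\ell)$ and $\eta_0^{2/3}N2^J\le1$.

Lemma 10 applies to each pair $(Y^{j-1},Y^j)$, with this $D$ and with $\eta\le\eta_0$. We also have

$$|Q_ju_j|\le|(I-P_{j-1})u_j|,\qquad1-\rho_{j-1}\le2^{1-j},\qquad\bar\sigma_j^2\ge1-\rho_j^2\ge2^{-j-1}.$$

For $1\le j\le J$, Lemmas 9 and 10 now give

$$\|Q_ju_j\|_2^2\le CB^2\big(D^2+\eta_0^{2/3}N2^j\big)\le CD^2B^2.$$

For $j=0$, Lemma 9 gives the same bound directly. For the last level, Lemma 11 gives $\|u_{J+1}\|_3^3\le S^4\Gamma^3$, so $\|u_{J+1}\|_3\le S^2\Gamma$. By Lemma 10,

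$$\|Q_{J+1}u_{J+1}\|_2^2\le2\big(D^22^{-J}+\eta_0^{2/3}\big)S^4\Gamma^2\le CD^2\delta^2\Gamma^2.$$

By the triangle inequality, $\nabla h(\epsilon)+\widehat{\mathsf{BouContr}}$ has second moment at most $CJ^2D^2(B^2+\delta^2\Gamma^2)$. One copy takes $O(JN)$ queries in expectation. Averaging $\lceil CJ^2D^2\rceil$ copies gives the stated variance. The total cost is

$$O(J^3D^2N)=O_d(\ell^3\cdot\ell^6\cdot L\ell^{2d-2})=O_d(L\ell^{2d+7}).\qquad∎$$

## C Proof of Corollary 4

Write $\epsilon=(\epsilon'+\epsilon'')/\sqrt2$, with independent standard Gaussians. Then $\mathbb E[\epsilon''\epsilon'^\top\mid\epsilon]=(\epsilon\epsilon^\top-I)/2$.

Draw $\epsilon'$ and apply Theorem 1 to $x\mapsto h((\epsilon'+x)/\sqrt2)$, which has the same $L$, $d$ and $S$. Call the result $\widehat G'$, and put $\widehat H=2\widehat G'\epsilon'^\top$. Then $\mathbb E\widehat H=2\mathbb E[h(\epsilon)\epsilon''\epsilon'^\top]=H$.

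Let $B'$ and $\Gamma'$ be the parameters of the conditional model. Its true gradient has norm at most $B'$ by Bessel's inequality. Hence $\mathbb E[|\widehat G'|^2\mid\epsilon']\le2B'^2+\delta^2\Gamma'^2$.

Conditional Jensen gives $\|B'\|_4\le2B$. For $\Gamma'$, substitute $x=\sqrt2y-\epsilon'$ in the surface integral and use $\mathbb E\varphi(\sqrt2y-\epsilon')=2^{-n/2}\varphi(y)$. This gives $\mathbb E\Gamma'^3=\Gamma^3/\sqrt2$.

Finally, $|\operatorname{diag}\widehat H|\le2|\widehat G'|\max_i|\epsilon'_i|$ and $|\widehat H|=2|\widehat G'||\epsilon'|$. Both claims follow from Hölder's inequality, since $\|\max_i\epsilon_i'^2\|_3\le C\log(2n)$ and $\||\epsilon'|^2\|_3\le Cn$. ∎

## D Proof of Theorem 5

For a matrix field $Q$, put $\|Q\|_{1,2}^2=\sum_m(m+1)\|Q_m\|_2^2$. We use the standard properties of the Gaussian divergence [20, §1.3]. If $\|Q\|_{1,2}<\infty$, then $\|\partial^*Q\|_2\le\|Q\|_{1,2}$. Moreover, $\mathbb E[f\,\partial^*Q]=\mathbb E[Q\nabla f]$ for every $C^1$ function $f$ with $f,\nabla f\in L^2$.

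Define $\beta(Q)=\mathbb E[h\,\partial^*Q-Q\nabla h]$. Then $\beta(I)=\mathsf{BouContr}$. Since $\mathbb E\,\partial^*Q=0$,

$$|\beta(Q)|\le\big(\|h-\mathbb Eh\|_2+\|\nabla h\|_2\big)\|Q\|_{1,2}\le B\|Q\|_{1,2}.\tag{10}$$

**Only normal directions contribute.** Suppose $\|Q\|_{1,2}<\infty$ and $Q\nabla\Phi_l=0$ for all $l$. For $\chi\in C_c^\infty(\mathbb R^L)$, take $f=\chi(\Phi)h_k$. The chain rule gives

$$\mathbb E\big[\chi(\Phi)\,(h_k\,\partial^*Q-Q\nabla h_k)\big]=0.$$

This is the integral of $\chi$ against a finite vector-valued measure on $\mathbb R^L$, so that measure vanishes. Evaluating it on $E_k$ and summing over $k$ shows that $\beta(Q)=0$.

Let $\bar P$ be as in Theorem 3, with $v=1$. That theorem gives $\|\bar P\|_{1,2}<\infty$, and $(I-\bar P)\nabla\Phi_l=0$ by construction. Therefore $\beta(\bar P)=\mathsf{BouContr}$.

**The mean of a block.** Let $X=\rho Y_1+\sigma Z$, so that $\mathbb E[P(Y)\mid X]=T_\rho\bar P(X)$. For $f\in C_c^\infty$, integration by parts in $Z$ gives

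$$\mathbb E[P(Y)f(X)Z/\sigma]=\mathbb E[P(Y)\nabla f(X)]=\mathbb E[f\,\partial^*T_\rho\bar P].$$

The two outer expressions are continuous in $f\in L^2$, so they also agree for $f=h$. Subtracting $\mathbb E[P(Y)\nabla h(X)]=\mathbb E[(T_\rho\bar P)\nabla h]$ yields

$$\mathbb E\,\mathsf{Blk}(Y,\rho)=\beta(T_\rho\bar P).$$

**Extrapolation to $\rho=1$.** Take the nodes $\tau_i=\cos(\pi i/D)/\cosh(1/D)$ for $0\le i\le D$. Let $c_i$ be their Lagrange weights at the point $1$, so that $\sum_ic_i\tau_i^m=1$ for $m\le D$.

The sign of $c_i$ is $(-1)^i$. The degree-$D$ Chebyshev polynomial takes the value $(-1)^i$ at $\cos(\pi i/D)$, and the value $\cosh1$ at $\cosh(1/D)$. Interpolating it shows that $c:=\sum_i|c_i|=\cosh1<2$. Every node also satisfies $\sqrt{1-\tau_i^2}\ge\tanh(1/D)\ge1/(2D)$.

Choose $i$ with probability $|c_i|/c$. Draw $Y$ of width $2r+1$, and output $c\operatorname{sgn}(c_i)\,\mathsf{Blk}(Y,\tau_i)$ with $N=N_{2r+1}$. Its bias as an estimator of $\mathsf{BouContr}$ is

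$$\beta\Big(\sum_{m>D}\Big(\sum_ic_i\tau_i^m-1\Big)\bar P_m\Big).$$

By (10) and Theorem 3, this has norm at most $3\eta B$. By Lemma 9, the second moment of the output is at most $CD^2B^2$.

Add $\nabla h(\epsilon)$ and average $O(D^2)$ copies, so that the variance is at most $B^2/2$. This proves (5) with $O(D^2N)$ queries, whenever $3\eta\le\delta$.

With $D=4r$, some $r=O_d(\log(L/\delta))$ meets this condition and gives the stated cost. Alternatively, fix $r\ge6$ and take $D=O_r((N/\delta^2)^{1/(r-4)})$. Since $N\le Ld^{2r+1}$, the cost is then

$$O_r\big((Ld^{2r+1})^{1+2/(r-4)}\,\delta^{-4/(r-4)}\big).$$

As $r$ is arbitrary, this proves the claim about growing degrees. ∎

## E Proof of Theorem 6

Use the nodes and weights of Appendix D, with $D=4r$ and $N=N_{2r+1}$. Draw $i$, $Y$, $Z$ and $X'$ independently as there. Put $\sigma=\sqrt{1-\tau_i^2}$ and $X=\tau_iY_1+\sigma Z$. Find the region $R_k$ containing $X$, and compute the projection $P^{(k)}(Y)$ for its features. Output

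$$c\operatorname{sgn}(c_i)\,P^{(k)}(Y)\Big(\frac{h(X)-h(X')}\sigma Z-\nabla h(X)\Big).$$

This takes $O(N)$ queries.

Condition on $X'$, and let $f_k=(h-h(X'))\mathbf 1_{R_k}$. Each $f_k$ has the form (1) with features $\Phi^{(k)}$, and their boundary contributions sum to that of $h$. The output is the sum over $k$ of the estimators of Appendix D for $f_k$, each with one sample and no baseline. By the first inequality in (10) and Cauchy–Schwarz, its bias is at most

$$3\eta\,\mathbb E_{X'}\sum_k\big(\|f_k\|_2+\|\nabla f_k\|_2\big)\le6\eta\sqrt K\,B.$$

This is at most $\delta B$ for some $r=O_d(\ell)$, where now $\ell=\log(KL/\delta)$.

Given $Y$, each function $Z\mapsto|P^{(k)}(Y)Z|$ is $1$-Lipschitz and has mean at most $\sqrt N$. Gaussian concentration and a union bound give

$$\big\|\max_k|P^{(k)}(Y)Z|\big\|_4^2\le C(N+\log K).$$

By Hölder's inequality, the output has second moment at most $CD^2(N+\log K)B^2$. Add $\nabla h(\epsilon)$ and average $O(D^2(N+\log K))$ copies to obtain (5). The total cost is $O(D^2N(N+\log K))=O_d(L^2\ell^{2d+1})$. ∎

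## F Proof of Proposition 7

Put $a=12\alpha\le1/2$, and choose $u$ uniformly from $\{\pm1\}^L$. Given $u$, draw independent signs $F(y)$, for $y\in\{\pm1\}^L$, with means $a\sin(u\cdot y/\sqrt L)$. Let $h=F(\operatorname{sgn}\epsilon_1,\dots,\operatorname{sgn}\epsilon_L)$. A query reveals at most one value of $F$.

Only the first $L$ coordinates of $G$ can be nonzero, and we restrict attention to them. They are $G_l=\sqrt{2/\pi}\,2^{-L}\sum_yF(y)y_l$. Hence $\mathbb E[G\mid u]=a\lambda u/\sqrt L$, where

$$\lambda=\sqrt{2/\pi}\,\sqrt L\,\sin(L^{-1/2})\cos^{L-1}(L^{-1/2})\ge\sqrt{2/\pi}\cdot\sin1\cdot\tfrac12>\tfrac13.$$

Independence also gives $\mathbb E|G-\mathbb E[G\mid u]|^2\le\frac2\pi L2^{-L}<\alpha^2$.

Suppose the algorithm makes at most $T\le3L/(32a^2)=L/(1536\alpha^2)$ queries in expectation, for every $F$. Two random signs with means $m,m'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(m-m')^2$. Flipping $u_l$ changes each mean by at most $2a/\sqrt L$, and repeated queries add no information. By the chain rule, the laws of the two transcripts have divergence at most $16a^2T/(3L)\le1/2$.

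By Pinsker's inequality, their total variation distance is at most $1/2$. So for each $l$, the sign of $\widehat G_l$ differs from $u_l$ with probability at least $1/4$. It follows that

$$\mathbb E\big|\widehat G-\mathbb E[G\mid u]\big|^2\ge a^2\lambda^2/4\ge4\alpha^2.$$

The triangle inequality gives $\|\widehat G-G\|_2>\alpha$, where the norm averages over $F$ as well. Some fixed $F$ therefore violates the assumed error bound. ∎
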